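\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[hidelinks]{hyperref}

\newcommand{\calE}{\mathcal E}
\newcommand{\calT}{\mathcal T}
\newcommand{\calW}{\mathcal W}
\def\R{\mathbb R}
\def\C{\mathbb C}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\conv}{conv}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Minimal Hermitian completions via least squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Given a real subspace $\calW$ of Hermitian matrices, a Hermitian matrix is $\calW$-minimal if its spectral norm cannot be lowered by adding an element of $\calW$. Bottazzi and Varela characterized these matrices through eigenvectors, moments, subdifferentials and annihilating functionals. We give a short proof of their theorem, and of their formula for the subdifferential of the norm along $\calW$. We solve the equations for a witness of minimality in the least squares sense, and one differentiation shows that the residual is zero. Apart from elementary linear algebra and calculus, only Carath\'eodory's theorem is used. For a matrix that is not minimal, the residual gives a completion of strictly smaller norm.
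\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Denote by $M_n^h(\C)$ the Hermitian matrices of order $n$ and by $\|\cdot\|$ the spectral norm. For a real subspace $\calW\subseteq M_n^h(\C)$, a matrix $A\in M_n^h(\C)$ is called \emph{$\calW$-minimal} when
\[
\|A\|\leq\|A+W\|\quad\text{for all } W\in\calW.
\]
If $\calW$ consists of the Hermitian matrices supported on the unspecified positions of a partial matrix, then the completions of least norm are those that are $\calW$-minimal.

The case of real diagonal $\calW$ was treated in \cite{alrv,mrv}, and that of a unital C$^*$-subalgebra in \cite{BV-alg}. For arbitrary $\calW$, Bottazzi and Varela proved that minimality is equivalent to each of four other conditions \cite[Theorem 5.9]{BV}. Their proof relies on Singer's theorem on extremal functionals \cite[p.~170]{singer}, a determination of the extreme points of the trace norm ball, Watson's subdifferential formula \cite{watson} and a chain rule. The analogous results for general matrices were derived from Singer's theorem in \cite{FLT} and from Watson's formula in \cite{grover}.

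Two more direct routes are classical, and they are the simplest ones known to us. The first obtains a functional from the Hahn--Banach theorem and identifies its norm with the trace norm of a matrix, the \emph{witness}. It then decomposes the witness to locate its support (compare the proof of \cite[Theorem 5.2]{BV}). The second regards $v\mapsto\langle Av,v\rangle$ as a function on the unit sphere and argues as in Chebyshev approximation \cite{RS,CG,cheney}. One separates the origin from a convex hull built on the points of maximum modulus. One then shows, by estimates near these points and away from them, that a small step in the separating direction lowers the norm.

In this note we replace these arguments by the minimization of one quadratic function. The computation is the one that proves the separation theorem in the second route, but it is arranged so that the subsequent perturbation estimates are not needed. In contrast with the first route, no functional is extended and no dual norm is computed. Nor does the witness have to be decomposed, since it is found as a convex combination of matrices $\pm vv^*$. We obtain the following.
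\begin{itemize}
\item \emph{The subdifferential formula} (Theorem \ref{thm:subdiff}). We prove the formula of \cite[Corollary 4.6]{BV} directly from the definition of a subgradient.
\item \emph{The characterization of minimality} (Theorem \ref{thm:main} and Corollary \ref{cor:identity}). The whole of \cite[Theorem 5.9]{BV} follows, including the bound on the number of eigenvectors. So does the intersection criterion for $I\in\calW$.
\item \emph{A better completion from the residual} (Proposition \ref{prop:better}). If $A$ is not minimal, the same computation exhibits $W\in\calW$ with $\|A+W\|<\|A\|$ and gives the exact gain.
\end{itemize}

The statements in the first two items belong to \cite{BV}, and the first is also an instance of Valadier's formula for the subdifferential of a supremum \cite{valadier}. Our contribution is the proof, whose ingredients have precedents. Taking a nearest point is the textbook way to separate convex sets in Euclidean space. Recording the gap to the maximum as an extra coordinate, and taking a nearest point in the resulting convex hull, is a device for finding search directions in minimax algorithms; see Polak \cite{polak}. For the spectral norm, the closest work is that of Faber, Liesen and Tich\'y \cite[Section 3]{FLT}, who give an optimality criterion involving all unit vectors and one extra coordinate. They deduce it from Singer's theorem, whereas here the extra coordinate is what makes that theorem unnecessary.

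Section \ref{sec:setting} fixes the notation and contains the only lemma. The least squares argument is in Section \ref{sec:subdiff}, and the characterizations are deduced in Section \ref{sec:char}. Section \ref{sec:examples} deals with matrices that are not minimal.

\section{Moments and extreme eigenvectors}\label{sec:setting}

Let $r=\dim_\R\calW$ and let $B^1,\dots,B^r$ be a basis of $\calW$. (In \cite{BV} the basis is orthonormal, but we do not need this.) For $A_0,F\in M_n^h(\C)$ and $x\in\R^r$, put
\[
W(x)=\sum_{j=1}^r x_jB^j,\qquad A(x)=A_0+W(x),\qquad \Phi(F)=\big(\tr(FB^1),\dots,\tr(FB^r)\big)\in\R^r .
\]
We write $|x|$ for the Euclidean norm of $x$. By linearity,
\begin{equation}\label{eq:adjoint}
\tr\big(FW(x)\big)=\langle\Phi(F),x\rangle ,
\end{equation}
so $\Phi(F)=0$ means that $\tr(FW)=0$ for all $W\in\calW$. Let $\calW_1^\circ$ be the set of Hermitian $F$ with $\Phi(F)=0$ and trace norm $\|F\|_1=1$. Computing the trace in an orthonormal eigenbasis of $F$ gives the familiar inequality
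\begin{equation}\label{eq:holder}
|\tr(FX)|\leq\|F\|_1\,\|X\|,\qquad X\in M_n(\C).
\end{equation}

Carath\'eodory's theorem \cite[Theorem 17.1]{rock} states that, for $Z\subseteq\R^d$, each point of $\conv Z$ is a convex combination of at most $d+1$ points of $Z$. In particular, if $Z$ is compact then so is $\conv Z$, being a continuous image of the product of $Z^{d+1}$ and a simplex.

\begin{definition}[\cite{mrv,BV}]
The \emph{moment} of a subspace $S\subseteq\C^n$ is
\[
m_S=\conv\{\Phi(vv^*):\ v\in S,\ \|v\|=1\},\qquad\text{where }\ \Phi(vv^*)=\big(\langle B^jv,v\rangle\big)_{j=1}^r .
\]
In particular, $m_{\{0\}}=\emptyset$.
\end{definition}

For $A\in M_n^h(\C)$, let $\lambda_{\max}$ and $\lambda_{\min}$ be its largest and smallest eigenvalues, and put $S_\lambda=\ker(A-\lambda I)$ and $S_{\mathrm{MAX}}=S_{\|A\|}+S_{-\|A\|}$. Define
\begin{align*}
\calE&=\{s\,vv^*:\ s=\pm1,\ \|v\|=1\},\\
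\calT(A)&=\{s\,vv^*:\ s=\pm1,\ \|v\|=1,\ Av=s\|A\|v\},\\
K(A)&=\conv\big(m_{S_{\|A\|}}\cup-m_{S_{-\|A\|}}\big).
\end{align*}
The set $\calE$ is compact, and $\calT(A)\neq\emptyset$ because one of $\pm\|A\|$ is an eigenvalue of $A$. Since $\Phi$ is linear, the definitions give
\begin{equation}\label{eq:K}
K(A)=\conv\Phi(\calT(A))=\Phi(\conv\calT(A)).
\end{equation}

\begin{lemma}\label{lem:rayleigh}
If $R\in M_n^h(\C)$ and $F\in\conv\calE$, then $\tr(FR)\leq\|R\|$, with equality if and only if $F\in\conv\calT(R)$.
\end{lemma}

\begin{proof}
Whenever $F=\sum_i\omega_is_iv_iv_i^*$ is a convex combination of elements of $\calE$ with all $\omega_i>0$,
\[
\|R\|-\tr(FR)=\sum_i\omega_i\big\langle(\|R\|I-s_iR)v_i,v_i\big\rangle .
\]
The matrices $\|R\|I-s_iR$ are positive semidefinite. Hence the $i$-th term is nonnegative, and it vanishes exactly when $Rv_i=s_i\|R\|v_i$.
\end{proof}

\section{Subdifferentials and least squares}\label{sec:subdiff}

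\begin{definition}
Let $x\in\R^r$ and $A=A(x)$. The \emph{subdifferential} $\partial(\|A(\cdot)\|)(x)$ is the set of those $g\in\R^r$ for which
\begin{equation}\label{eq:subgradient}
\|A+W(y)\|\geq\|A\|+\langle g,y\rangle\quad\text{for all } y\in\R^r .
\end{equation}
\end{definition}

\begin{theorem}\label{thm:subdiff}
For all $A_0\in M_n^h(\C)$ and $x\in\R^r$, we have $\partial(\|A(\cdot)\|)(x)=K(A(x))$.
\end{theorem}

\begin{proof}
Write $A=A(x)$. If $g\in K(A)$, then $g=\Phi(F)$ with $F\in\conv\calT(A)$, and Lemma \ref{lem:rayleigh} gives
\[
\|A+W(y)\|\geq\tr\big(F(A+W(y))\big)=\|A\|+\langle g,y\rangle\quad\text{for all }y\in\R^r .
\]

Conversely, let $g$ satisfy \eqref{eq:subgradient}. Choose $F$ in the compact set $\conv\calE$ so as to minimize
\begin{equation}\label{eq:q}
q(F)=\big(\|A\|-\tr(FA)\big)^2+|g-\Phi(F)|^2 ,
\end{equation}
and put
\[
t=\|A\|-\tr(FA),\qquad y=g-\Phi(F),\qquad R=tA+W(y).
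\]
Then $t\geq0$ by Lemma \ref{lem:rayleigh}. Take any $P\in\calT(R)$. On $[0,1]$, the polynomial $\varepsilon\mapsto q(F+\varepsilon(P-F))$ is smallest at $0$, so its derivative there is nonnegative. By \eqref{eq:adjoint}, this derivative equals
\[
2t\tr\big((F-P)A\big)+2\langle\Phi(F-P),y\rangle=2\tr\big((F-P)R\big)=2\big(\tr(FR)-\|R\|\big).
\]
Therefore
\begin{equation}\label{eq:key}
\|R\|\leq\tr(FR)=t(\|A\|-t)+\langle g-y,y\rangle=t\|A\|+\langle g,y\rangle-\big(t^2+|y|^2\big).
\end{equation}
On the other hand,
\[
\|R\|\geq t\|A\|+\langle g,y\rangle .
\]
For $t>0$ this is \eqref{eq:subgradient} at $y/t$, multiplied by $t$; for $t=0$ it follows from \eqref{eq:subgradient} and the triangle inequality. Comparing with \eqref{eq:key}, we get $t=0$ and $y=0$. Now $t=0$ gives $F\in\conv\calT(A)$ by Lemma \ref{lem:rayleigh}, and $y=0$ gives $g=\Phi(F)\in K(A)$.
\end{proof}

\section{Characterizations of $\calW$-minimality}\label{sec:char}

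The next statement is \cite[Theorem 5.9]{BV}.

\begin{theorem}\label{thm:main}
Let $A_0\in M_n^h(\C)\setminus\calW$, $W_0=W(x)\in\calW$ and $A=A_0+W_0$. The following conditions are equivalent.
\begin{enumerate}
\item $A$ is $\calW$-minimal, that is, $\|A\|=\operatorname{dist}(A_0,\calW)$.
\item For some $1\leq l\leq r+1$ there are unit vectors $v_1,\dots,v_l\in S_{\mathrm{MAX}}$, signs $s_i=\pm1$ with $Av_i=s_i\|A\|v_i$, and weights $\omega_i\geq0$ of sum $1$ such that, with $u_i=s_iv_i$,
\[
\sum_{i=1}^l\omega_i\langle Wv_i,u_i\rangle=0\quad\text{for all } W\in\calW .
\]
\item $0\in m_{S_{\mathrm{MAX}}}$ if $\lambda_{\max}+\lambda_{\min}\neq0$, and $0\in\conv\big(m_{S_{\lambda_{\max}}}\cup-m_{S_{\lambda_{\min}}}\big)$ if $\lambda_{\max}+\lambda_{\min}=0$.
\item $0\in\partial(\|A(\cdot)\|)(x)$.
\item Some $F\in\calW_1^\circ$ satisfies $\tr(FA)=\tr(FA_0)=\|A\|$.
\end{enumerate}
\end{theorem}

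\begin{proof}
$(1)\Leftrightarrow(4)$ Both conditions are \eqref{eq:subgradient} with $g=0$.

$(4)\Leftrightarrow(3)$ By Theorem \ref{thm:subdiff}, (4) means that $0\in K(A)$. If $\lambda_{\max}+\lambda_{\min}=0$, then $\lambda_{\max}=\|A\|=-\lambda_{\min}$, and $K(A)$ is the convex hull in (3). Otherwise exactly one of $\pm\|A\|$ is an eigenvalue, and $K(A)$ is $m_{S_{\mathrm{MAX}}}$ or $-m_{S_{\mathrm{MAX}}}$. So (3) also means that $0\in K(A)$.

$(3)\Rightarrow(2)$ By \eqref{eq:K} and Carath\'eodory's theorem in $\R^r$, there is a convex combination $0=\sum_{i=1}^l\omega_i\Phi(s_iv_iv_i^*)$ with $l\leq r+1$ and $s_iv_iv_i^*\in\calT(A)$. This is (2), because $\tr(s_iv_iv_i^*W)=\langle Wv_i,u_i\rangle$.

$(2)\Rightarrow(5)$ The matrix $F=\sum_i\omega_is_iv_iv_i^*$ satisfies $\Phi(F)=0$ and $\tr(FA_0)=\tr(FA)=\|A\|$. The triangle inequality gives $\|F\|_1\leq1$. Since $A\neq0$, \eqref{eq:holder} with $X=A$ gives $\|F\|_1\geq1$.

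$(5)\Rightarrow(1)$ By \eqref{eq:holder}, $\|A\|=\tr(F(A+W))\leq\|A+W\|$ for all $W\in\calW$.
\end{proof}

\begin{remark}
In \cite{BV}, condition (5) is also phrased as $F\in\calW_1^\circ\cap\partial\|A\|$, where $F\in\partial\|A\|$ means that $\|X\|-\|A\|\geq\operatorname{Re}\tr(F(X-A))$ for all $X\in M_n(\C)$. The two forms agree. For $F\in\calW_1^\circ$ with $\tr(FA)=\|A\|$, this inequality follows from \eqref{eq:holder}. Conversely, $X=0$ gives $\tr(FA)\geq\|A\|$, and \eqref{eq:holder} forces equality.
\end{remark}

\begin{corollary}\label{cor:identity}
In the setting of Theorem \ref{thm:main}, assume that $I\in\calW$. Then $A$ is $\calW$-minimal if and only if $\lambda_{\max}+\lambda_{\min}=0$ and $m_{S_{\lambda_{\max}}}\cap m_{S_{\lambda_{\min}}}\neq\emptyset$.
\end{corollary}

\begin{proof}
If $A$ is minimal, then (2) with $W=I$ gives $\sum_i\omega_is_i=0$, so the weights attached to each sign add up to $\frac12$. Hence both $\|A\|$ and $-\|A\|$ are eigenvalues, and
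\[
\sum_{s_i=1}2\omega_i\Phi(v_iv_i^*)=\sum_{s_i=-1}2\omega_i\Phi(v_iv_i^*)
\]
lies in both moments. Conversely, if $\lambda_{\max}+\lambda_{\min}=0$ and $p$ lies in both moments, then $0=\frac12p+\frac12(-p)$ gives (3).
\end{proof}

\section{An application and an example}\label{sec:examples}

The least squares problem \eqref{eq:q} is also informative when its residual does not vanish.

\begin{proposition}\label{prop:better}
Suppose that $A\in M_n^h(\C)$ is not $\calW$-minimal. Let $F$ minimize \eqref{eq:q}, with $g=0$, over $\conv\calE$, and put $t=\|A\|-\tr(FA)$ and $y=-\Phi(F)$. Then $t>0$ and
\[
\|A+W(y/t)\|=\|A\|-\frac{q(F)}{t}<\|A\| .
\]
\end{proposition}

\begin{proof}
If $q(F)=0$, then $0\in K(A)$ by Lemma \ref{lem:rayleigh}, and $A$ would be minimal by Theorem \ref{thm:subdiff}. So $q(F)>0$. The derivation of \eqref{eq:key} did not use \eqref{eq:subgradient}, and by Lemma \ref{lem:rayleigh} the inequality in \eqref{eq:key} is an equality. Thus $\|tA+W(y)\|=t\|A\|-q(F)$. This forces $t>0$, and we divide by $t$.
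\end{proof}

\begin{example}
Let $J$ be the $3\times3$ matrix of ones and let $A=J-I$ be the adjacency matrix of a triangle, so that $\|A\|=2$. Let $\calW$ be the real diagonal matrices, with $B^j=e_je_j^*$, and take $g=0$. The matrix $F=\frac17(2J-I)$ has eigenvalues $\frac57,-\frac17,-\frac17$, so it lies in $\conv\calE$. For this matrix,
\[
t=\tfrac27,\qquad y=-\tfrac17(1,1,1),\qquad q(F)=\tfrac17,\qquad R=\tfrac17(2J-3I),\qquad \tr(FR)=\tfrac37=\|R\| .
\]
By Lemma \ref{lem:rayleigh}, the derivative $2\tr((F-G)R)$ of $q$ at $F$ towards any $G\in\conv\calE$ is nonnegative. Since $q$ is convex, $F$ is a minimizer. Proposition \ref{prop:better} yields the completion $A-\frac12I$, of norm $\frac32$.

In this example the new completion is already minimal. Indeed, with $\zeta=e^{2\pi\mathrm i/3}$, the vectors $\frac1{\sqrt3}(1,1,1)$ and $\frac1{\sqrt3}(1,\zeta,\zeta^2)$ are eigenvectors of $A-\frac12I$ for $\frac32$ and $-\frac32$. Both give the point $\frac13(1,1,1)$ of the corresponding moment, so Corollary \ref{cor:identity} applies. This is the optimal completion found in \cite[Example 6.6]{BV}.
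\end{example}

\end{document}
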